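\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\hx}{\hat x}
\newcommand{\hy}{\hat y}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\im}{Im}

\title{The NPA hierarchy becomes exact for the symmetric\\ doubly-tilted CHSH
functional at level $\sim2(\sqrt2-1)/\sqrt s$\\ as the distance $s$ to the
critical tilt vanishes}
\author{Claude}
\date{Autonomous unpublished manuscript}

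\begin{document}
\maketitle

\begin{abstract}
Pakhunov and, independently, Chaturvedi showed that every fixed level of the
Navascu\'es--Pironio--Ac\'in hierarchy overestimates the quantum maximum of
$(1-\frac s2)(\la A_0\ra+\la B_0\ra)+\mathrm{CHSH}$ once $s>0$ is small enough.
Neither proof gives a rate. We find the asymptotics for this symmetric family,
with sharp constants. The least exact level is
$(2(\sqrt2-1)+o(1))/\sqrt s$ as $s\to0^+$. The coefficient of the quadratic
overshoot at level $k$ is $(\frac38(3-2\sqrt2)+o(1))/k^2$ as $k\to\infty$.
More generally, with $s_k=4(3-2\sqrt2)/k^2$, the level-$k$ value exceeds the
local bound by $(1+o(1))\frac16s_k^3(2-\sqrt{4-3s/s_k})^2$ as $k\to\infty$,
uniformly for $0<s\le s_k$. The upper bounds come from an exact reduction of
the Bell operator to the Motzkin polynomial, which we write as a sum of squares
of entire functions of the least possible exponential type, $2-\sqrt2$. The
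lower bounds come from Bernstein's inequality on four lines. No step is
computer-assisted.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The question}

Consider the symmetric doubly-tilted CHSH operator
\[
\cB_s=\bigl(1-\tfrac s2\bigr)(A_0+B_0)+A_0B_0+A_0B_1+A_1B_0-A_1B_1,
\qquad 0\le s\le2 .
\]
Its local bound is $4-s$. Its quantum maximum $c_Q(s)$, found by Gigena et
al.~\cite{Gigena}, is $4-s+\frac16s^3+O(s^4)$ near the critical tilt $s=0$.
Write $c_k(s)$ for the value of level $k$ of the standard NPA
hierarchy~\cite{NPA}, which uses words of total length at most $k$, and put
\[
D(s)=\min\{k:\ c_k(s)=c_Q(s)\},\qquad
a_k=\liminf_{s\to0^+}\frac{c_k(s)-4+s}{s^2}.
\]
The main theorem of Pakhunov~\cite{Pak} gives, for each $k\ge2$, a constant
$g_k>0$ such that $c_k(s)\ge4-s+g_ks^2$ on an interval $(0,s_k^\ast]$. Thus
$a_k>0$, and $D(s)\to\infty$ as $s\to0^+$. The dependence of $g_k$ and
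$s_k^\ast$ on $k$ is not controlled, and the decay of $a_k$ and the growth of
the certificate degree are left open in~\cite{Pak,Pak2}.

We settle both questions to leading order. For real $\tau>0$ and $t\ge0$ let
\[
p=1+\sqrt2,\qquad s_\tau=\frac4{p^2\tau^2},\qquad
\Psi(t)=\begin{cases}(2-\sqrt{4-3t})^2,&t\le1,\\ t^3,&t\ge1.\end{cases}
\]

\begin{theorem}[Main]\label{thm:main}
For every $\eps\in(0,1)$ there is a $k_0$ such that, for all $k\ge k_0$:
\begin{enumerate}
\item[(i)] $c_k(s)=c_Q(s)$ for all $s\in[(1+\eps)s_k,\,2]$;
\item[(ii)] $c_k(s)>c_Q(s)$ for all $s\in(0,\,(1-\eps)s_k]$;
\item[(iii)] for all $s\in(0,2s_k]$,
\[
1-\eps\;\le\;\frac{c_k(s)-(4-s)}{\frac16\,s_k^3\,\Psi(s/s_k)}\;\le\;1+\eps .
\]
\end{enumerate}
Consequently
\[
\lim_{s\to0^+}\sqrt s\,D(s)=2(\sqrt2-1),\qquad
\lim_{k\to\infty}k^2a_k=\tfrac38(3-2\sqrt2),
\]
\[
\lim_{k\to\infty}k^6\sup_{0<s\le2}\bigl(c_k(s)-c_Q(s)\bigr)
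=\frac{32}{3p^6}\max_{0\le t\le1}\bigl(\Psi(t)-t^3\bigr)\approx0.00279 .
\]
\end{theorem}

Since $c_k$ decreases with $k$, it follows that there is an absolute constant
$c>0$ with $c_k(s)\ge4-s+cs^2/k^2$ on $(0,c/k^2]$ for \emph{every} $k\ge1$.
This is the bound of~\cite{Pak}, with the optimal dependence of $g_k$ on $k$.
We do not compute $k_0$ or $c$, so the numerical bounds of~\cite{Pak} at
$k=2,3,4$ are not superseded.

\subsection{The external inputs}

Besides semidefinite duality and the reduction to two qubits by Jordan's
lemma~\cite{Masanes}, we use three classical facts about an entire function $F$
of one variable and of exponential type at most $\tau$
\cite[Chs.~6, 7, 11]{Boas}.
\begin{enumerate}
\item[(E1)] (Phragm\'en--Lindel\"of) If $|F(t)|\le C(1+|t|)^m$ on $\mathbb R$,
then $|F(z)|\le C'(1+|z|)^me^{\tau|\im z|}$ on $\mathbb C$, where $C'$ depends
only on $C$ and $m$.
\item[(E2)] (Bernstein) $\sup_{\mathbb R}|F'|\le\tau\sup_{\mathbb R}|F|$. By
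taking inner products, this also holds for functions with values in a Hilbert
space.
\item[(E3)] (Fej\'er--Riesz--Akhiezer) If $F$ is nonnegative and polynomially
bounded on $\mathbb R$, then $F=|F_1|^2$ on $\mathbb R$, with $F_1$ entire of
type at most $\tau/2$. Up to an exponential factor, $F_1$ can be taken to be
the outer function of modulus $\sqrt F$. It then depends measurably on
parameters.
\end{enumerate}
The formula for $c_Q$ is not needed. Its cubic law is rederived in
Lemma~\ref{lem:quantum}.

\subsection{The proof chain}

\begin{enumerate}
\item \textbf{Normal form} (Section~\ref{sec:normal}). A Schur complement and a
change of variables turn $c_Q(s)-\cB_s$ into a rescaled Motzkin polynomial plus
a square. The change of variables has Lipschitz constant $1+O(s)$.
\item \textbf{Certificate} (Section~\ref{sec:cert}). We write
$\delta^2+x^2y^2(x^2+y^2-\sigma)$ as a sum of squares of entire functions of
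prescribed exponential type, for $\sigma$ up to an explicit bound.
\item \textbf{Obstruction} (Section~\ref{sec:lower}). Restricting an arbitrary
certificate to the axes and the diagonals shows that this bound cannot be
improved.
\item \textbf{Exact truncation} (Section~\ref{sec:round}). Truncating the entire
certificate leaves an exponentially small error. A polynomially small reserve
of squares absorbs it, although the operator has zeros.
\item \textbf{Assembly} (Section~\ref{sec:assembly}). The two sets of bounds
match and give Theorem~\ref{thm:main}.
\end{enumerate}

\subsection{Relation to prior work}

The closest results are those of~\cite{Pak} and of Chaturvedi~\cite{Cha}, who
proved that $(c_k(s)-c_Q(s))/s^3\to\infty$ for fixed $k$. The Motzkin polynomial
was identified as the scaling limit of this family in~\cite{Cha,Pak2}. Our lower
bound starts from Chaturvedi's idea of applying a certificate to a family of
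two-qubit vectors, and \eqref{eq:psi} is a trigonometric version of his test
vector. Dritschel, Klep, McCullough and Vol\v ci\v c~\cite[Cor.~4.1]{DKMV} show
that every positive semidefinite matrix trigonometric polynomial in two
variables is a sum of squares. This gives $D(s)<\infty$, but no bound, and we
do not use it.

Several of our techniques have precedents. Degree lower bounds from extremal
inequalities for polynomials go back to Stengle~\cite{Stengle}; see
\cite{Blom} for recent ones based on the Motzkin form. The removal of complex
zeros in Lemma~\ref{lem:line} is in the spirit of Cassels~\cite{Cassels}.
Smooth or analytic sums of squares are used to obtain degree bounds
in~\cite{BR,ZG}. Absorbing an approximation error in a strictly positive Gram
matrix is the rounding principle of Peyrl and Parrilo~\cite{PP}.

\section{Setup}\label{sec:setup}

\subsection{Levels as degrees on the torus}

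The $A_i$ and $B_j$ are self-adjoint involutions with $[A_i,B_j]=0$. The
functional that vanishes on all nontrivial reduced words has the identity as
its moment matrix. So semidefinite duality holds with attainment:
$c\ge c_k(s)$ if and only if $c-\cB_s=\sum_iT_i^*T_i$, with each $T_i$ a
combination of words of length at most $k$.

Put $x=\sin\theta$, $x'=\cos\theta$, $y=\sin\phi$, $y'=\cos\phi$. Represent
$(1-A_0)/2$ and $(1-A_1)/2$ on $\mathbb C^2$ by the projections onto $(0,1)$ and
$(x,x')$. Do the same for Bob with $(0,1)$ and $(y,y')$. For $\eta\ge0$ let
$H=H(\theta,\phi)$ be the image of $\frac14(4-s+4\eta-\cB_s)$. With
\[
\mu=\tfrac12-\tfrac s4+\eta,\qquad\Lambda=1+\mu,\qquad\nu=\tfrac s2-\eta,
\]
its quadratic form in $z=(z_{00},z_{10},z_{01},z_{11})$ is
\begin{equation}\label{eq:H}
\begin{split}
H[z]={}&\eta|z_{00}|^2+\Lambda(|z_{10}|^2+|z_{01}|^2)+(2-\nu)|z_{11}|^2
-|yz_{10}+y'z_{11}|^2-|xz_{01}+x'z_{11}|^2\\
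&+|xyz_{00}+x'yz_{10}+xy'z_{01}+x'y'z_{11}|^2 .
\end{split}
\end{equation}
Define $\eta_k(s)$ and $\eta_Q(s)$ by $c_k=4-s+4\eta_k$ and $c_Q=4-s+4\eta_Q$.
By Jordan's lemma, $\eta_Q(s)$ is the least $\eta$ for which $H$ is positive
semidefinite on the whole torus.

The \emph{degree} of $e^{i(m\theta+n\phi)}$ is $|m|+|n|$. Let $\Sigma_N$ be the
set of products $F^*F$, where $F$ is a rectangular matrix trigonometric
polynomial of degree at most $N$.

\begin{lemma}[level versus degree]\label{lem:dict}
If $\eta\ge\eta_k(s)$, then $H\in\Sigma_{k+2}$. If $H\in\Sigma_{k-2}$, then
$\eta\ge\eta_k(s)$.
\end{lemma}

\begin{proof}
Conjugate Alice's qubit by $e^{i\theta/2}$ times the rotation through
$\theta/2$, and Bob's likewise. This unitary has degree $2$. It produces the
representation $\pi$ with
$\pi(A_j)=\cos\theta\,\mathsf Z+(-1)^j\sin\theta\,\mathsf X$, and similarly for
Bob. Alice's two words of length $l\ge1$ become
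$\cos l\theta\,\mathsf Z\pm\sin l\theta\,\mathsf X$ for odd $l$, and
$\cos l\theta\pm\sin l\theta\,\mathsf{ZX}$ for even $l$. This proves the first
claim.

The same formulas show that the functions $\mathsf P\pi(w)$, where $\mathsf P$
is one of the sixteen Pauli products and $w$ is a reduced word of length at most
$k$, form a basis of the $4\times4$ trigonometric polynomials of degree at most
$k$. In particular $\pi$ is injective, and any such polynomial is
$F=\sum_{\mathsf P}\mathsf P\pi(T_{\mathsf P})$ with $T_{\mathsf P}$ of length
at most $k$. The automorphisms $F(\theta)\mapsto\mathsf ZF(-\theta)\mathsf Z$
and $F(\theta)\mapsto\mathsf XF(\pi-\theta)\mathsf X$, with their analogues for
Bob, generate a finite group. It fixes every $\pi(w)$, and it averages every
nontrivial Pauli product to zero. So it averages $F^*F$ to
$\pi(\sum T_{\mathsf P}^*T_{\mathsf P})$. Splitting a certificate for $H$ into
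blocks of four rows and averaging proves the second claim.
\end{proof}

\subsection{A test vector}

Consider the vector of degree $3$
\begin{equation}\label{eq:psi}
\psi=\bigl(1,\,-\tfrac23xy^2,\,-\tfrac23x^2y,\,-xy\bigr).
\end{equation}
On the axes $\theta=0$ and $\phi=0$ we have $H[\psi]=\eta$. On both diagonals
$(\theta,\phi)=(t,\pm t)$, $H[\psi]$ is the same even trigonometric polynomial
$m(t)$, which is affine in $(s,\eta)$. There the last square in~\eqref{eq:H} is
$O(t^8)$, and $(\frac23x^2+x')^2=1+\frac13x^2+O(x^4)$. Hence
\begin{equation}\label{eq:m}
m(t)=\eta-\nu t^4+\bigl(\tfrac23+O(s+\eta)\bigr)t^6+O(t^8).
\end{equation}
Taking $\eta=0$ shows that $\eta_Q(s)>0$ for $0<s\le2$.

\subsection{Regular families}

For a periodic function, let $\|f\|_h$ be the supremum norm of its holomorphic
extension to $|\im\theta|,|\im\phi|<h$. A family of functions on the torus is
\emph{regular} if these norms are uniformly bounded for some fixed $h>0$. It is
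\emph{regular positive} if, in addition, its members are Hermitian and bounded
below by a fixed positive constant on the real torus. Sums, products and
adjoints of regular families are regular. So are inverses and square roots of
regular positive families, by the holomorphic functional calculus on a thinner
strip.

Call $(s,\eta)$ \emph{admissible} if it lies in $[0,1]^2$ or on the curve
$\eta=\eta_Q(s)$, $0\le s\le2$. This set is compact, and on it $\mu>0$ and
$\nu<1$. All regularity statements below are uniform over this set.

\section{The normal form}\label{sec:normal}

Introduce the regular functions
\[
a=\frac{x^2}{\Lambda-x^2},\quad b=\frac{y^2}{\Lambda-y^2},\quad r=a+b,\qquad
\hx=\frac{\sqrt\Lambda\,x}{\sqrt{(\Lambda-x^2)(1+r)}},\quad
\hy=\frac{\sqrt\Lambda\,y}{\sqrt{(\Lambda-y^2)(1+r)}},
\]
and $R=\hx^2+\hy^2$. Then $\hx/x$, $\hy/y$ and $\Lambda-R=\Lambda/(1+r)$ are
regular positive, and
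\begin{equation}\label{eq:inverse}
x^2=\frac{\Lambda\hx^2}{\Lambda-\hy^2},\qquad
y^2=\frac{\Lambda\hy^2}{\Lambda-\hx^2}.
\end{equation}
Let $H'$ be the block of $H$ acting on $z'=(z_{10},z_{01},z_{11})$.

\begin{proposition}[scalar reduction]\label{prop:normal}
For admissible $(s,\eta)$, the block $H'$ is regular positive and
\begin{equation}\label{eq:normal}
H[z]=w\,\cM\,|z_{00}|^2+H'[z'+xy\,\mathbf v z_{00}],\qquad
\cM=\delta^2+\hx^2\hy^2\Bigl(\frac{\Lambda R}{\Lambda-R}-\sigma\Bigr).
\end{equation}
Here $w$ is regular positive, $\mathbf v$ is a regular vector, and
$\delta\ge0$ and $\sigma$ are constants. The ratio $\delta^2/\eta$ is bounded
above and away from zero. As $(s,\eta)\to0$,
\begin{equation}\label{eq:ds}
\delta^2=3\eta\,(1+O(s+\eta)),\qquad\sigma=\tfrac32s+O(s^2+\eta).
\end{equation}
\end{proposition}

\begin{proof}
Put $\zeta_1=z_{10}-\frac{yy'}{\Lambda-y^2}z_{11}$,
$\zeta_2=z_{01}-\frac{xx'}{\Lambda-x^2}z_{11}$ and $\kappa=\mu r-\nu$.
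Completing squares in~\eqref{eq:H} gives
\begin{align*}
H[z]={}&\eta|z_{00}|^2+(\Lambda-y^2)|\zeta_1|^2+(\Lambda-x^2)|\zeta_2|^2
+\kappa|z_{11}|^2\\
&+|xyz_{00}+x'y\zeta_1+xy'\zeta_2+x'y'(1+r)z_{11}|^2 .
\end{align*}
This form is diagonal plus rank one. Therefore
$\det H'=(\Lambda-x^2)(\Lambda-y^2)\,n_0$ and
$\det H=(\Lambda-x^2)(\Lambda-y^2)(\eta n_0+x^2y^2\kappa)$, where
\[
n_0=\kappa(1+x'^2b+y'^2a)+x'^2y'^2(1+r)^2 .
\]
Let $n=(1+a)(1+b)n_0$. Since $x^2=\Lambda a/(1+a)$ and $x'^2=(1-\mu a)/(1+a)$,
and likewise for $y$,
\begin{align*}
n&=(1-\nu)(1+r)^2+ab\bigl[\mu^2(1+r)^2-\kappa(1+2\mu+\mu r)\bigr]\\
&=(1-\nu)(1+r)^2+ab\bigl[\mu^2+\nu(1+2\mu)-\mu(1-\nu)r\bigr].
\end{align*}
If $\kappa>0$, then $n>0$ by the definition of $n_0$. If $\kappa\le0$, then
$n>0$ by the first line. The $(\zeta_1,\zeta_2)$ block of $H'$ is positive
definite, so $H'$ is positive definite, and uniformly so by compactness.

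The off-diagonal block of $H$ is divisible by $xy$. The Schur complement of
$H'$ is
\begin{equation}\label{eq:schur}
\eta+\frac{\Lambda^2ab\,\kappa}n=\frac{\eta(1-\nu)(1+r)^2+ab\,(C_1r-C_0)}n,
\end{equation}
with $C_1=\mu(\Lambda^2-\eta(1-\nu))$ and
$C_0=\Lambda^2\nu-\eta(\mu^2+\nu(1+2\mu))$. We have $C_1>0$, because $\Lambda$
exceeds both $\eta$ and $1-\nu$. Now substitute
$ab/(1+r)^2=\hx^2\hy^2/\Lambda^2$ and $r=R/(\Lambda-R)$. This gives
\eqref{eq:normal} with
\[
w=\frac{C_1(1+r)^2}{\Lambda^3n},\qquad
\delta^2=\frac{\Lambda^3\eta(1-\nu)}{C_1},\qquad\sigma=\frac{\Lambda C_0}{C_1}.
\]
At $s=\eta=0$ we have $\Lambda=\frac32$ and $C_1=\frac98$, which
gives~\eqref{eq:ds}.
\end{proof}

The next lemma ensures that the change of variables costs nothing to leading
order.

\begin{lemma}[Lipschitz bound]\label{lem:lip}
On the real torus,
$|\partial_\theta\hx|+|\partial_\phi\hx|\le\ell:=\max\{1,(2\mu)^{-1/2}\}$, and
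likewise for $\hy$.
\end{lemma}

\begin{proof}
Differentiation gives
\[
|\partial_\theta\hx|+|\partial_\phi\hx|
=\frac{1+b}{(1+r)^{3/2}}\Bigl[(1+a)\sqrt{1-\mu a}+\sqrt{ab(1-\mu b)}\Bigr].
\]
By Cauchy--Schwarz, the square of the bracket is at most
\[
(1+a+b)\bigl[(1+a)(1-\mu a)+a(1-\mu b)\bigr]=(1+r)\bigl[1+a(2-\mu(1+r))\bigr].
\]
Also $(1+b)(2-\mu(1+r))\le(1+b)(2-\mu(1+b))\le1/\mu$. So the square of the left
side is at most $[(1+b)^2+a(1+b)/\mu]/(1+r)^2\le\ell^2$.
\end{proof}

Write $M_\lam(x,y)=\lam^6+x^2y^2(x^2+y^2-3\lam^2)$ for the Motzkin polynomial
with zeros $(\pm\lam,\pm\lam)$.

\begin{lemma}[the normal form at the quantum value]\label{lem:quantum}
Let $0<s\le2$ and $\eta=\eta_Q(s)$. There is a $\lam=\lam(s)>0$ such that
$\hx^2=\hy^2=\lam^2$ at some point of the torus, and
\begin{equation}\label{eq:motz}
\cM=\chi_0\Bigl[M_\lam(\hx,\hy)+\frac{\hx^2\hy^2(R-2\lam^2)^2}{\Lambda-R}\Bigr],
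\end{equation}
where the constant $\chi_0\ge1$ is uniformly bounded. As $s\to0$, we have
$\lam^2\sim s/2$ and $4\eta_Q(s)\sim s^3/6$. On any interval $[s_0,2]$ with
$s_0>0$, $\lam$ is bounded away from zero.
\end{lemma}

\begin{proof}
The function $\cM$ is nonnegative and has a zero. By~\eqref{eq:schur}, $ab>0$
and $\kappa<0$ there, so $r<\nu/\mu<1/\mu$. The zero is thus interior to the
range $[0,1/\mu]^2$ of $(a,b)$, and the derivatives of $\cM$ with respect to
$\hx^2$ and $\hy^2$ vanish. With $\chi(R)=\Lambda R/(\Lambda-R)$, this says
\[
\sigma-\chi(R)=\hx^2\chi'(R)=\hy^2\chi'(R).
\]
So $\hx^2=\hy^2=:\lam^2$ at the zero. Putting
$\chi_0=\chi'(2\lam^2)=\Lambda^2/(\Lambda-2\lam^2)^2$, we get
\[
\sigma=\chi(2\lam^2)+\chi_0\lam^2,\qquad\delta^2=\chi_0\lam^6 .
\]
Now \eqref{eq:motz} follows from the identity
$\chi(R)=\chi(2\lam^2)+\chi_0(R-2\lam^2)+\chi_0(R-2\lam^2)^2/(\Lambda-R)$.

At $s=\eta=0$ we have $\cM\ge0$, so $\eta_Q(0)=0$. Hence $\lam\to0$ as $s\to0$,
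and then $\sigma\sim3\lam^2$ and $\delta^2\sim\lam^6$. Comparison
with~\eqref{eq:ds} gives the asymptotics. The last claim holds because $\eta_Q$
is continuous and positive on $(0,2]$.
\end{proof}

\section{The certificate}\label{sec:cert}

In this section $x$ and $y$ are free variables. An entire function $F$ on
$\mathbb C^2$ with values in a Hilbert space has \emph{type $\tau$} if, for some
constant $C$,
\[
\|F(x,y)\|\le C(1+|x|+|y|)^C\,e^{\tau\max(|\im x|,|\im y|)} .
\]
Put $q=p^2/2=p+\frac12$ and $\delta_*=2\sqrt2/p^3<0.21$.

\begin{theorem}[entire certificate]\label{thm:cert}
Let $0\le\delta\le\delta_*$ and $\sigma=2\sqrt2\,p\delta-q^2\delta^2$. There are
functions $f_0,f_1,f_2$ of type $1$, with $C$ independent of $\delta$, such that
on $\mathbb R^2$
\[
\delta^2+x^2y^2(x^2+y^2-\sigma)=\|\delta f_0+x^2yf_1+xy^2f_2\|^2 .
\]
\end{theorem}

\subsection{Three explicit squares}

Set $u=\frac{x+y}2$, $v=\frac{x-y}2$, $\Delta=u^2-v^2=xy$ and
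$\varrho=u^2+v^2=\frac12(x^2+y^2)$. Note that
$\max(|\im x|,|\im y|)=|\im u|+|\im v|$. With $\sinc t=(\sin t)/t$, let
\[
K=\cos u\cos v,\quad P=\cos u\sinc v,\quad Q=\sinc u\cos v,\quad
W=\sinc u\sinc v,
\]
\[
L=\int_0^1t^2\,W(tu,tv)\,dt,\qquad T=\int_0^1K(tu,tv)\,dt,\qquad
J=\sinc(u+v)\sinc(u-v).
\]
Define the following vectors of type $1$:
\begin{align*}
\mathbf g&=\bigl(K-\tfrac\varrho2W,\ u(pP-Q),\ v(pQ-P)\bigr),&
\mathbf h&=(Q-P,\ uW,\ -vW),\\
\mathbf f&=\mathbf g+q\Delta\mathbf h,&
\Phi&=-\sqrt2\,(\Delta W,\ uP,\ -vQ).
\end{align*}
We also use the notation
\[
g^\sharp(u,v)=g(u,v)-g(u,0)-g(0,v)+g(0,0),\qquad
\omega(t)=\sinc t\,(\sinc t-\cos t),
\]
\[
S=u^2(1-\sinc^2v)+v^2(1-\sinc^2u),\qquad S'=\sin^2u\,\sin^2v .
\]

\begin{lemma}[the remainder]\label{lem:rem}
With $\sigma$ as in Theorem~\ref{thm:cert},
\[
\delta^2+x^2y^2(x^2+y^2-\sigma)
=|\delta\mathbf f+xy\Phi|^2+x^2y^2(R_0+\delta R_1+\delta^2R_2),
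\]
where
\begin{align*}
R_0&=2S+4S',\\
R_1&=-2\sqrt2\,\bigl[\,pJ^\sharp+q\,\omega(v)\sin^2u+q\,\omega(u)\sin^2v\,\bigr],\\
R_2&=2q\bigl[qPQ+(p+2)WT+L(P+Q)\bigr]^\sharp
-\bigl[2q^2W(P+Q)+2qL(K+T)+\tfrac14W^2\bigr]^\sharp .
\end{align*}
\end{lemma}

The proof is a direct expansion, given in Appendix~\ref{app:id}.

\subsection{The remainder is a sum of squares}

In this subsection, $g\preceq g'$ means that $g'-g=\|F\|^2$ on $\mathbb R^2$ for
some $F$ of type $1$. By (E1) and (E3), $g_1(u)g_2(v)\succeq0$ whenever $g_1$ and
$g_2$ are entire of exponential type at most $2$, and are nonnegative and
polynomially bounded on $\mathbb R$. Thus $S,S'\succeq0$, and pointwise
inequalities in one variable can be used factor by factor. Products with uniform
polynomial bounds may also be integrated against a finite positive measure, by
taking $F$ with values in $L^2$ of that measure.

We need two elementary inequalities for real $t$:
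\begin{equation}\label{eq:elem}
\sinc^2t\le\frac3{3+t^2},\qquad
\omega(t)\le\sin^2t+\tfrac1{12}(1-\sinc^2t).
\end{equation}
The first is clear for $t^2\ge\frac32$, and otherwise follows from
$\csc^2t\ge t^{-2}+\frac13$. For the second, write $\omega(t)=j(t)\sin t$ with
$j(t)=\int_0^1\xi\sin\xi t\,d\xi$, so that $\omega\le\sin^2t+j^2/4$. Bessel's
inequality for $e^{i\xi t}$ against $1$ and $\sqrt3\,\xi$ in
$L^2([-1,1],d\xi/2)$ gives $\sinc^2t+3j^2\le1$.

\begin{lemma}[domination]\label{lem:dom}
Let $g=\int\cos\xi u\,\cos\zeta v\,d\mathfrak m(\xi,\zeta)$, where $\mathfrak m$
is a finite positive measure on $[0,2]^2$, and suppose that $g(u,v)=g(v,u)$. Let
$g_{20}$ and $g_{22}$ be the Taylor coefficients of $u^2$ and $u^2v^2$ in $g$.
Then
\[
0\preceq g^\sharp\preceq\bigl(-g_{20}+\tfrac32g_{22}\bigr)S .
\]
\end{lemma}

\begin{proof}
We have $g^\sharp=\int(1-\cos\xi u)(1-\cos\zeta v)\,d\mathfrak m\succeq0$.
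Moreover $1-\cos\xi u\le\xi^2u^2/2$ and
$(1-\cos\zeta v)(1+3/v^2)\le2+\frac32\zeta^2$. By~\eqref{eq:elem}, the latter
gives $1-\cos\zeta v\le(2+\frac32\zeta^2)(1-\sinc^2v)$. Hence
\[
g^\sharp\preceq u^2(1-\sinc^2v)\int\bigl(\xi^2+\tfrac34\xi^2\zeta^2\bigr)d\mathfrak m
=(-2g_{20}+3g_{22})\,u^2(1-\sinc^2v).
\]
Average this with its image under $u\leftrightarrow v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Since $\sinc t=\int_0^1\cos\xi t\,d\xi$, each of $K,P,Q,W,L,T$ is the cosine
transform of a positive measure on $[0,1]^2$. A product of two of them is
therefore the cosine transform of a positive measure on $[0,2]^2$, and the same
is true of $J$. By Lemma~\ref{lem:dom}, the first term of $R_2$ is $\succeq0$.

Modulo $u^4$ and $v^4$,
\begin{align*}
J&=1-\tfrac13\varrho+\tfrac2{45}u^2v^2,&
W^2&=1-\tfrac13\varrho+\tfrac19u^2v^2,\\
L&=\tfrac13-\tfrac1{30}\varrho+\tfrac1{252}u^2v^2,&
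K+T&=2-\tfrac23\varrho+\tfrac3{10}u^2v^2,
\end{align*}
so $L(K+T)=\frac23-\frac{13}{45}\varrho+\frac{16}{105}u^2v^2$. The lemma gives
\[
J^\sharp\preceq\tfrac25S,\qquad(W^2)^\sharp\preceq\tfrac12S,\qquad
[L(K+T)]^\sharp\preceq\tfrac35S .
\]
Since $1-\sinc2t\le\frac23t^2$, we also have
\[
[W(P+Q)]^\sharp=(1-\sinc2u)(1-\sinc^2v)+(1-\sinc2v)(1-\sinc^2u)\preceq\tfrac23S .
\]
Finally, \eqref{eq:elem} and $\sin^2t\le t^2$ give
$\omega(v)\sin^2u+\omega(u)\sin^2v\preceq2S'+\frac1{12}S$. Altogether,
\[
-R_1\preceq2\sqrt2\bigl(\tfrac{2p}5+\tfrac q{12}\bigr)S+4\sqrt2\,qS'
\preceq\tfrac72S+17S',\qquad
-R_2\preceq\bigl(\tfrac{4q^2}3+\tfrac{6q}5+\tfrac18\bigr)S\preceq15S .
\]
Write $R_0+\delta R_1+\delta^2R_2$ as
\[
\bigl(2-\tfrac72\delta-15\delta^2\bigr)S+(4-17\delta)S'
+\delta\bigl(R_1+\tfrac72S+17S'\bigr)+\delta^2(R_2+15S).
\]
For $0\le\delta\le0.21$ this is a combination, with bounded nonnegative
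coefficients, of four fixed functions that are $\succeq0$ and vanish at the
origin. So it equals $\|\Phi'\|^2$, where $\Phi'$ has type $1$ uniformly in
$\delta$ and $\Phi'(0,0)=0$.

Put $F=\Phi\oplus\Phi'$, so that $F(0,0)=0$. Take $f_0=\mathbf f\oplus0$,
$f_1=(F(x,y)-F(0,y))/x$ and $f_2=F(0,y)/y$. These divided differences have type
$1$, uniformly in $\delta$, by the maximum principle.
\end{proof}

On $[0,1]$ the profile $\Psi$ has the parametrization
\begin{equation}\label{eq:param}
t=\tfrac13\,\xi(4-\xi),\qquad\Psi(t)=\xi^2,\qquad0\le\xi\le1 .
\end{equation}
It shows that $\Psi(t)/t^2$ increases from $\frac9{16}$, and that $\Psi(t)/t^3$
decreases strictly to $1$ on $(0,1]$. In particular
$\Psi((1+\beta)t)=(1+O(\beta))\Psi(t)$ as $\beta\to0$, uniformly in $t>0$.

\begin{corollary}[rescaled certificates]\label{cor:scaled}
The following identities hold with functions $f_j$, $F_j$ of type $1$ that have
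uniform constants and are evaluated at $(\tau x,\tau y)$.
\begin{enumerate}
\item[(a)] If $\tau>0$, $0\le\sigma\le\frac32s_\tau$ and
$\delta_0^2=\frac18s_\tau^3\Psi(2\sigma/(3s_\tau))$, then
\[
\delta_0^2+x^2y^2(x^2+y^2-\sigma)=\|\delta_0f_0+x^2yf_1+xy^2f_2\|^2 .
\]
\item[(b)] If $\lam>0$ and $\tau=(2-\sqrt2)/\lam$, then
$M_\lam=\lam^2\|(x^2-\lam^2)F_1+(y^2-\lam^2)F_2\|^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
By homogeneity we may take $\tau=1$. For $\delta=\xi\delta_*$,
Theorem~\ref{thm:cert} has $\sigma=\frac12s_1\xi(4-\xi)$ and
$\delta^2=\frac18s_1^3\xi^2$. By~\eqref{eq:param} this is (a). At $\xi=1$ it
reads $M_\lam=\|F\|^2$ with $\lam=\sqrt2/p=2-\sqrt2$, and $F$ must vanish at
$(\pm\lam,\pm\lam)$. Subtract from $F$ its linear interpolant in $x$ at
$x=\pm\lam$. The difference is divisible by $x^2-\lam^2$, and the interpolant is
divisible by $y^2-\lam^2$. Both quotients have type $1$.
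\end{proof}

\section{The obstruction: Bernstein's inequality on four lines}\label{sec:lower}

Applied to $\psi$, a certificate has constant norm on the axes, so its
derivative at the origin is limited by its degree. On a diagonal its norm has
complex zeros near the origin, and these force a large derivative.

\begin{lemma}[one line]\label{lem:line}
Let $G$ be entire of exponential type at most $N$, with values in a real Hilbert
space on the real axis. Suppose that $\|G\|^2=\cP e$ on $\mathbb R$, where
\[
\cP(t)=2t^6-\sigma t^4+\gamma t^2+\delta^2\ge0,\qquad\delta>0,
\]
and $e$ is entire with $e(0)>0$ and $e(t)\le e(0)(1+C^2t^2/3)$ on $\mathbb R$,
for some $C\ge0$. Then there is a real number $p_0$ such that
\[
\sigma=2\sqrt2\,p_0\delta-\tfrac14\delta^2\bigl(p_0^2-\gamma/\delta^2\bigr)^2,
\qquad p_0\le\frac{\|G'(0)\|}{\|G(0)\|}+N+C .
\]
\end{lemma}

\begin{proof}
As a cubic in $t^2$, $\cP$ has a negative root. Hence
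$\cP=2\prod_{j=1}^3|t-z_j|^2$ on $\mathbb R$, where $z_1$ is on the positive
imaginary axis, and the pair $z_2,z_3$ lies in the closed lower half-plane and
is invariant under $z\mapsto-\bar z$. In particular $z_2z_3<0$. Put
$p_j=|\im z_j|/|z_j|^2$ and $p_0=p_1-p_2-p_3$. Then
\[
\delta\prod_j(1-t/z_j)=\delta(1+ip_0t-q_0t^2)-i\sqrt2\,t^3
\]
for some real $q_0$. The squared modulus of this polynomial is $\cP$, so
$\gamma=\delta^2(p_0^2-2q_0)$ and $\sigma=2\sqrt2p_0\delta-q_0^2\delta^2$. This
is the stated formula.

To bound $p_0$ we remove the zeros one at a time. Let $V(G)$ be the speed of the
unit vector $G/\|G\|$ at $t=0$; it is at most $\|G'(0)\|/\|G(0)\|$. Enlarge the
Hilbert space if its dimension is odd. Let $z=\alpha+i\beta\ne0$ be a zero of
the entire extension of $\|G\|^2$.

If $\beta=0$, then $G(z)=0$, and we put $\tilde G=G/(t-\alpha)$. If $\beta\ne0$,
the real and imaginary parts of $G(z)$ are orthogonal and have equal length. So
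there is a real orthogonal operator $\mathsf J$ with $\mathsf J^2=-1$ and
$\mathsf JG(z)=-iG(z)$. We put
\[
\tilde G(t)=\frac{(t-\alpha+\beta\mathsf J)\,G(t)}{(t-\alpha)^2+\beta^2},
\]
whose numerator vanishes at $z$ and at $\bar z$.

In both cases $\tilde G$ is entire of type at most $N$, it is real on
$\mathbb R$, and $\|G\|=|t-z|\,\|\tilde G\|$ there. Near $t=0$ the two unit
vectors differ by a rotation whose angular speed at $0$ is $|\beta|/|z|^2$. Thus
\[
\frac{|\beta|}{|z|^2}-V(\tilde G)\;\le\;V(G)\;\le\;\frac{|\beta|}{|z|^2}+V(\tilde G).
\]
Use the left inequality for $z_1$, and then the right one for $z_2$ and $z_3$.
We obtain $G_3$ with $\|G_3\|^2=2e$ and $V(G)\ge p_0-V(G_3)$.
By~\eqref{eq:elem}, the norm of $G_3(t)\sinc(Ct)$ is largest at $t=0$. So (E2)
gives $V(G_3)\le N+C$.
\end{proof}

\begin{proposition}[lower bound]\label{prop:lower}
As $k\to\infty$, uniformly for $0<s\le2s_k$,
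\[
4\eta_k(s)\ge(1-o(1))\,\tfrac16s_k^3\,\Psi(s/s_k).
\]
\end{proposition}

\begin{proof}
Let $\eta=\eta_k(s)>0$. We may assume $4\eta\le\frac16s_k^3\Psi(s/s_k)$, so that
$\eta=O(s^2/k^2)$. By Lemma~\ref{lem:dict}, $H[\psi]=\|F\|^2$ for a vector
trigonometric polynomial $F$ of degree at most $N=k+5$. Separating real and
imaginary parts makes $F$ real. On the axes $\|F\|^2=\eta$, so by (E2) both
partial derivatives at the origin have norm at most $N\sqrt\eta$. By the
parallelogram law, one of the two functions $G(t)=F(t,\pm t)$ satisfies
\[
\|G'(0)\|\le\sqrt2\,N\|G(0)\| .
\]
This $G$ has type at most $N$, and $\|G\|^2=m$.

At $s=\eta=0$ the function $m$ has a zero of order six at the origin. Fix a
closed disc about the origin containing no other zero. For small $(s,\eta)$,
Rouch\'e's theorem gives exactly six zeros of $m$ in the disc, all tending to
$0$. Let $\cP=2t^6-\tilde\sigma t^4+\gamma t^2+\tilde\delta^2$ have these zeros,
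and put $e=m/\cP$. The function $e$ is even and entire. On the disc it converges
uniformly to a function without zeros, and $e(0)\to\frac13$. On the rest of the
real line it is uniformly bounded. Thus $\cP\ge0$, and $e$ satisfies the
hypothesis of Lemma~\ref{lem:line} with an absolute constant $C$. Expanding
$\cP=m/e$ by~\eqref{eq:m} gives
\[
\tilde\delta^2=(3+o(1))\eta,\qquad\gamma=O(\eta),\qquad
\tilde\sigma=(\tfrac32+o(1))s .
\]
The lemma yields $p_0\le p\tau$ with $\tau=k+O(1)$, and $p_0>0$ because
$\tilde\sigma>0$. Since $p_0^2\gamma=O(s^2)$,
\[
(\tfrac32+o(1))s\;\le\;\max_{0\le p_0\le p\tau}
\bigl(2\sqrt2\,p_0\tilde\delta-\tfrac14p_0^4\tilde\delta^2\bigr)
\;=\;\tfrac32s_\tau\Psi^{-1}\bigl(8\tilde\delta^2/s_\tau^3\bigr).
\]
To check the equality, put $\xi^2=8\tilde\delta^2/s_\tau^3$. If $\xi\le1$, the
maximum is at the endpoint and equals $\frac12s_\tau\xi(4-\xi)$. If $\xi\ge1$,
it is at $p_0^3=2\sqrt2/\tilde\delta$ and equals $\frac32s_\tau\xi^{2/3}$.
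Solving for $\tilde\delta^2$ and using $s_\tau\sim s_k$ finishes the proof.
\end{proof}

\section{Exact truncation: from entire squares to level $k$}\label{sec:round}

Consider a family of Hilbert-space-valued functions on the torus, indexed by $k$
and possibly by other parameters. Call it \emph{moderate} if there are constants
$h,C>0$ and $\beta\in(0,\frac12)$ such that, for large $k$,
\begin{equation}\label{eq:mod}
\|f\|_{h'}\le k^Ce^{(1-2\beta)kh'}\qquad\text{for all }0<h'\le h .
\end{equation}
Regular families are moderate. So are finite sums and direct sums of moderate
families, and their products with regular ones. Below, ``for large $k$'' is
uniform in the other parameters.

\begin{lemma}[composition]\label{lem:comp}
Let $F$ range over functions of type $1$ with a uniform constant, and suppose
that $\tau\ell\le(1-\beta')k$ for a fixed $\beta'\in(0,1)$. Then
$F(\tau\hx,\tau\hy)$ is moderate.
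\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lip} and Taylor's formula, $|\im\hx|$ and $|\im\hy|$ are at
most $\ell h'+O(h'^2)$ on the strip of width $h'$. Take $\beta=\beta'/3$ and $h$
small.
\end{proof}

Let $(g_1,g_2)$ be either $(\sin\theta,\sin\phi)$ or
$(\sin^2\theta-x_*^2,\sin^2\phi-x_*^2)$, with $x_*\in[0,1]$. In the variable
$Z=e^{i\theta}$, the function $g_1$ is a monomial times a polynomial of degree
$d=2$ or $d=4$ whose zeros all lie on the unit circle. Newton interpolation at
these zeros writes any function holomorphic on a strip uniquely as
\begin{equation}\label{eq:div}
f=f^{(0)}+g_1f^{(1)},\qquad f^{(0)}\text{ a polynomial of degree}<d\text{ in }Z .
\end{equation}
The maps $f\mapsto f^{(0)},f^{(1)}$ are built from divided differences
$(f(Z)-f(Z_0))/(Z-Z_0)$ with $|Z_0|=1$. By the maximum principle they are
bounded for $\|\cdot\|_h$, uniformly in $x_*$. They raise the degree of a
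trigonometric polynomial by at most a constant, and they commute with
multiplication by functions of $\phi$. The same holds for $g_2$.

\begin{lemma}[exact truncation]\label{lem:round}
Let $\Gamma$ be a matrix of bounded size. Suppose that each row has a single
nonzero entry, which is a constant multiple of some $g_1^ig_2^j$ with $i,j\le2$.
Let $f$ be a row of functions satisfying~\eqref{eq:mod}. If
\[
\mathcal H=\Gamma^*(k^{-C}I+f^*f)\,\Gamma
\]
is a trigonometric polynomial of bounded degree, then
$\mathcal H\in\Sigma_{(1-\beta)k+O(1)}$ for large $k$.
\end{lemma}

\begin{proof}
\emph{Truncation.} Let $\tilde f$ be the Fourier partial sum of $f$ of degree
$N=\lfloor(1-\beta)k\rfloor$. Its values lie in a finite-dimensional space. A
Fourier coefficient of degree $n$ has norm at most $\|f\|_he^{-hn}$. With
$h'=\beta h/4$ this gives
$\|f-\tilde f\|_{h'}\le k^{O(1)}e^{-\beta kh+kh'}$. Hence
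$\cE=f^*f-\tilde f^*\tilde f$ satisfies
\[
\|\cE\|_{h'}\le k^{O(1)}e^{-\beta kh/2}.
\]
The matrix $\cE$ need not be a trigonometric polynomial, but
$\Gamma^*\cE\Gamma=\mathcal H-k^{-C}\Gamma^*\Gamma-(\tilde f\Gamma)^*\tilde f\Gamma$
is one, of degree at most $2N+O(1)$.

\emph{Making the error polynomial.} Apply \eqref{eq:div} four times in each
variable. This expands any function as
$\varphi=\sum_{i,j=0}^4g_1^ig_2^j\varphi_{ij}$, with bounded linear maps
$\varphi\mapsto\varphi_{ij}$. Define $\Pi\varphi$ by truncating every
$\varphi_{ij}$ at degree $2N+C'$. If the constant $C'$ is large enough, the
linear map $\Pi$ fixes the entries of $\Gamma^*\cE\Gamma$.

If $\varphi=g_1^{i_0}g_2^{j_0}e$ with $i_0,j_0\le4$, then uniqueness
in~\eqref{eq:div} gives $\varphi_{ij}=0$ unless $i\ge i_0$ and $j\ge j_0$. So
$\Pi\varphi=g_1^{i_0}g_2^{j_0}e'$, where $e'$ has degree at most $2N+O(1)$ and
the absolute sum of its Fourier coefficients is $O(\|e\|_{h'})$. Each entry of
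$\cE$ occurs once in $\Gamma^*\cE\Gamma$, multiplied by a constant and by such a
monomial. Therefore
\[
\Gamma^*\cE\Gamma=\Gamma^*\cE'\Gamma,
\]
where $\cE'$ has degree at most $2N+O(1)$ and the sum of the norms of its Fourier
coefficients is exponentially small in $k$. Replace $\cE'$ by its Hermitian part.

\emph{Absorption.} A nonconstant character occurring in $\cE'$ can be written as
$\bar\chi_1\chi_2$, with characters $\chi_1,\chi_2$ of degree at most $N+O(1)$.
If its coefficient $E$ has norm $\epsilon>0$, then
\[
2\epsilon I+E\bar\chi_1\chi_2+E^*\chi_1\bar\chi_2
=\epsilon^{-1}(\epsilon\chi_1I+E\chi_2)^*(\epsilon\chi_1I+E\chi_2)
+(\epsilon I-\epsilon^{-1}E^*E)\in\Sigma_{N+O(1)} .
\]
For large $k$, the sum of the norms of all the coefficients is less than
$k^{-C}$. Summing over conjugate pairs of characters gives
$k^{-C}I+\cE'\in\Sigma_{N+O(1)}$. Finally,
$\mathcal H=\Gamma^*(k^{-C}I+\cE')\Gamma+(\tilde f\Gamma)^*\tilde f\Gamma$.
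\end{proof}

From now on $x=\sin\theta$ and $y=\sin\phi$ again.

\begin{proposition}[transfer to the hierarchy]\label{prop:transfer}
Consider a family of admissible pairs $(s,\eta)$ with $\eta>0$. Let $(\gamma_j)$
be either $(x^2-x_*^2,\,y^2-x_*^2)$ or $(\delta,\,x^2y,\,xy^2)$. Suppose that
\begin{equation}\label{eq:reserve}
\cM=k^{-C}\sum_j\gamma_j^2+\Bigl\|\sum_j\gamma_jf_j\Bigr\|^2
\end{equation}
with a fixed $C>0$ and moderate $f_j$. Then $\eta\ge\eta_k(s)$ for large $k$.
\end{proposition}

\begin{proof}
Take $(g_1,g_2)=(\gamma_1,\gamma_2)$ in the first case and $(g_1,g_2)=(x,y)$ in
the second. By~\eqref{eq:div},
$\mathbf v=\mathbf v_0+g_1\mathbf v_1+g_2\mathbf v_2$, where $\mathbf v_0$ is a
trigonometric polynomial of bounded degree and $\mathbf v_1,\mathbf v_2$ are
regular. In both cases $xy(\mathbf v-\mathbf v_0)=\sum_j\gamma_j\mathbf t_j$ with
regular $\mathbf t_j$.

Substitute $z''=z'+xy\,\mathbf v_0z_{00}$. This change of variables and its
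inverse have bounded degree. Put $\zeta_j=\gamma_jz_{00}$, and let $\Gamma$ be
the matrix of the map $(z_{00},z'')\mapsto(\zeta,z'')$. By~\eqref{eq:normal},
\[
H[z]=k^{-C}\Omega[\zeta,z'']
+(1-k^{-C})H'\Bigl[z''+\sum\mathbf t_j\zeta_j\Bigr]
+w\Bigl\|\sum f_j\zeta_j\Bigr\|^2,
\]
where the form $\Omega[\zeta,z'']=w|\zeta|^2+H'[z''+\sum\mathbf t_j\zeta_j]$ is
regular positive. For large $k$, the square roots of $\Omega-k^{-1}I$, $H'$ and
$w$ are regular. So in the new variables $H$ equals
$\Gamma^*(k^{-C-1}I+f^*f)\Gamma$ with $f$ moderate. Lemma~\ref{lem:round} gives
$H\in\Sigma_{k-2}$ for large $k$, and Lemma~\ref{lem:dict} applies.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} Let $(1+\eps)s_k\le s\le2$ and $\eta=\eta_Q(s)$. Take $\lam$
from Lemma~\ref{lem:quantum}, and put $\tau=(2-\sqrt2)/\lam$. As $s\to0$ we have
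$\ell\to1$ and
\[
\tau\ell\sim\frac{2(\sqrt2-1)}{\sqrt s}=k\sqrt{s_k/s},
\]
while $\tau\ell$ is bounded for $s$ bounded away from $0$. Hence, for large $k$,
$\tau\ell\le(1-\eps/4)k$ on the whole range of $s$. In particular
$\lam\ge1/(2k)$.

Put $\hat g_1=\hx^2-\lam^2$, $\hat g_2=\hy^2-\lam^2$ and
$U=\hx\hy(\hat g_1+\hat g_2)=\hx\hy(R-2\lam^2)$. There is a polynomial identity
\[
2\lam^6(\hat g_1^2+\hat g_2^2)
=\bigl(R^2+(R-2\lam^2)^2\bigr)M_\lam(\hx,\hy)-2(R-\lam^2)U^2 .
\]
Indeed, both sides equal $\lam^6(R^2+(R-2\lam^2)^2-4\hx^2\hy^2)$. Subtracting a
small fixed multiple of it from~\eqref{eq:motz} gives
\[
\cM=c\lam^6(\hat g_1^2+\hat g_2^2)+w_1M_\lam(\hx,\hy)+w_2U^2,
\]
with an absolute constant $c>0$ and regular positive $w_1,w_2$. By
Corollary~\ref{cor:scaled}(b) and Lemma~\ref{lem:comp}, the last two terms add
up to $\|\hat g_1f_1+\hat g_2f_2\|^2$ with moderate $f_1,f_2$.

Let $x_*^2=\Lambda\lam^2/(\Lambda-\lam^2)$. By~\eqref{eq:inverse} this is the
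value of $x^2$ at the zero of $\cM$, so $x_*^2\le1$. With $\gamma_1=x^2-x_*^2$
and $\gamma_2=y^2-x_*^2$, equation~\eqref{eq:inverse} gives
\[
(\Lambda-\hy^2)\gamma_1=\Lambda\hat g_1+x_*^2\hat g_2,\qquad
(\Lambda-\hx^2)\gamma_2=x_*^2\hat g_1+\Lambda\hat g_2 .
\]
Since $\Lambda-x_*^2\ge\mu$, the pairs $(\hat g_j)$ and $(\gamma_j)$ are related
by a regular matrix with regular inverse. So $\hat g_1^2+\hat g_2^2$ is a regular
positive form in $(\gamma_1,\gamma_2)$, and \eqref{eq:reserve} holds with $C=7$.
Proposition~\ref{prop:transfer} gives $\eta_Q(s)\ge\eta_k(s)$, which proves (i).

\emph{Part (iii).} The lower bound is Proposition~\ref{prop:lower}. For the upper
bound, fix a small $\beta>0$. If $(1+\beta)s_k\le s\le2s_k$, use part (i) and
$4\eta_Q\sim s^3/6$. If $0<s\le(1+\beta)s_k$, put $\tau=(1-2\beta)k$ and define
$\eta$ by
\[
4\eta=(1+\beta)\,\tfrac16s_\tau^3\,\Psi\Bigl(\frac s{(1-\beta)s_\tau}\Bigr)
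=(1+O(\beta))\,\tfrac16s_k^3\,\Psi(s/s_k).
\]
Then $\eta=O(s^2/k^2)$, so \eqref{eq:ds} gives $\sigma\sim\frac32s$ and
$\delta^2\sim3\eta$, uniformly as $k\to\infty$. Set $\sigma_0=\sigma/(1-\beta)$.
For large $k$ we have $0<\sigma_0\le\frac32s_\tau$, because
$(1+\beta)(1-2\beta)^2<1-\beta$. We also have
\[
\delta_0^2:=\tfrac18s_\tau^3\,\Psi\bigl(2\sigma_0/(3s_\tau)\bigr)\le\delta^2,
\qquad\tau\ell\le(1-\beta)k .
\]
Now decompose
\begin{align*}
\cM={}&\beta\,(\delta^2+\hx^4\hy^2+\hx^2\hy^4)
+(1-\beta)\bigl[\delta_0^2+\hx^2\hy^2(R-\sigma_0)\bigr]\\
&+(1-\beta)(\delta^2-\delta_0^2)+\frac{(\hx^3\hy+\hx\hy^3)^2}{\Lambda-R}.
\end{align*}
The first term is a regular positive form in $(\gamma_j)=(\delta,x^2y,xy^2)$.
The second equals $\|\sum\gamma_jf_j\|^2$ with moderate $f_j$, by
Corollary~\ref{cor:scaled}(a) and Lemma~\ref{lem:comp}. The last two are squares
of regular combinations of the $\gamma_j$. So \eqref{eq:reserve} holds, and
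$\eta_k(s)\le\eta$ for large $k$. Taking $\beta$ small in terms of $\eps$ proves
(iii).

\emph{Part (ii).} Let $t=s/s_k\le1-\eps$. Proposition~\ref{prop:lower} and
Lemma~\ref{lem:quantum} give
\[
\frac{\eta_k(s)}{\eta_Q(s)}\ge(1-o(1))\frac{\Psi(t)}{t^3}
\ge(1-o(1))\frac{\Psi(1-\eps)}{(1-\eps)^3},
\]
and the right side exceeds $1$ for large $k$.

\emph{The limits.} The equation $s=s_k$ means $k=2(\sqrt2-1)/\sqrt s$. So (i),
(ii) and the monotonicity of $c_k$ in $k$ give the limit for $D(s)$. Letting
$s\to0$ in (iii) gives
$a_k\sim\frac16\cdot\frac9{16}s_k=\frac38(3-2\sqrt2)/k^2$. Finally, for large
$k$ the gap $c_k-c_Q$ vanishes on $[2s_k,2]$, and on $(0,2s_k]$ it equals
$\frac16s_k^3(\Psi(t)-t^3+o(1))$ uniformly. This gives the third limit.
\end{proof}

\section{The mechanism: the type of the Motzkin polynomial}

The constant in the growth of $D(s)$ is the answer to a scalar extremal problem.

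\begin{proposition}\label{prop:type}
The Motzkin polynomial $M_1=1+x^2y^2(x^2+y^2-3)$ is the squared norm on
$\mathbb R^2$ of a Hilbert-space-valued entire function of type $\tau$, in the
sense of Section~\ref{sec:cert}, if and only if $\tau\ge2-\sqrt2$.
\end{proposition}

\begin{proof}
Sufficiency is Corollary~\ref{cor:scaled}(b). Conversely, let $M_1=\|F\|^2$; we
may take $F$ real. Since $M_1=1$ on the axes, (E2) gives
$\|G'(0)\|\le\sqrt2\,\tau$ for the restriction $G$ of $F$ to one of the
diagonals. There $\|G\|^2=2t^6-3t^4+1$. Lemma~\ref{lem:line}, with $e=1$ and
$C=0$, gives $p_0\le(1+\sqrt2)\tau$ and $2\sqrt2p_0-p_0^4/4=3$. The only real
root of this equation is $p_0=\sqrt2$.
\end{proof}

Thus the two summands of $p=1+\sqrt2$ have separate origins. The $\sqrt2$ is the
speed along a diagonal that the two axes allow, and the $1$ is the type along
the diagonal itself. In~\cite{Pak,Pak2} the growth of the level is attributed to
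the noncommutative moment structure rather than to a scalar degree. Our results
give a scalar account of its leading term: $D(s)$ is asymptotic to the least
type of $M_{\lam(s)}$.

\section{Discussion}

\subsection{What remains open}

\emph{The transition window.} Parts (i) and (ii) leave a window of relative width
$o(1)$ around $s_k$. We do not prove that level $k$ has a single exactness
threshold in this window, and we do not determine the second term of $D(s)$.

\emph{Unequal tilts.} Our bounds match because the zeros of the Motzkin
polynomial lie on the diagonals, where the certificate of
Section~\ref{sec:cert} is extremal. We make no claim about the constants when
the two tilts differ.

\subsection{Placement}

On the basis of the first few levels, \cite{Pak2} suggested that the exactness
thresholds decay geometrically. Theorem~\ref{thm:main} shows that they decay
like $k^{-2}$, and so does $a_k$.

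Comparisons with published numerics are only indicative, since the theorem has
no explicit error term. The leading term of $a_k$ is $0.016$ at $k=2$ and
$0.0071$ at $k=3$, against the computed values $0.0281$ and $0.0096$
of~\cite{Pak2}. At $s=0.002$, the leading term of $D(s)$ is about $18.5$, in line
with the failure of exactness observed there in~\cite{Gigena}. At the same $s$,
the profile gives gaps of $1.6\times10^{-9}$ for $k=10$ and $8.1\times10^{-10}$
for $k=12$. The gap quoted in~\cite{Pak} for level $10$ is $8.6\times10^{-10}$;
the arXiv text of~\cite{Gigena} mentions both of these levels.

\appendix

\section{Verification of Lemma~\ref{lem:rem}}\label{app:id}

Expanding in $\delta$ shows that the identity of the lemma holds with
\[
R_0=2\varrho-|\Phi|^2,\qquad
R_1=-2\sqrt2\,p-\frac{2\la\mathbf f,\Phi\ra}\Delta,\qquad
R_2=q^2-\frac{|\mathbf f|^2-1}{\Delta^2}.
\]
To compute these we use $p^2=2p+1=2q$ and the relations
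\begin{gather*}
KW=PQ,\qquad K^2+u^2Q^2+v^2P^2+u^2v^2W^2=1,\\
P^2+u^2W^2=\sinc^2v,\qquad Q^2+v^2W^2=\sinc^2u,\qquad\Delta J=\sin^2u-\sin^2v .
\end{gather*}
Evaluating the integrals that define $L$ and $T$ gives $Q-P=\Delta L$ and
$u^2Q-v^2P=\Delta T$. Consequently
\[
u^2P-v^2Q=\Delta(P+Q-T),\qquad\varrho(P-Q)=\Delta(P+Q-2T).
\]

\emph{The term $R_0$.} We have
\[
\tfrac12|\Phi|^2=\Delta^2W^2+u^2P^2+v^2Q^2=u^2\sinc^2v+v^2\sinc^2u-2S',
\]
so $R_0=2S+4S'$.

\emph{The term $R_1$.} In $\la\mathbf f,\Phi\ra$ the terms in $KW$ and $PQ$
cancel, leaving
\[
-\tfrac1{\sqrt2}\la\mathbf f,\Phi\ra
=\Delta\bigl[qW(u^2Q+v^2P)-\tfrac\varrho2W^2\bigr]+p\,(u^2P^2-v^2Q^2).
\]
Moreover
\[
u^2P^2-v^2Q^2=\Delta\bigl(\sinc^2u+\sinc^2v-J-\varrho W^2\bigr)
=\Delta\bigl(1-J^\sharp-\varrho W^2\bigr).
\]
Since $u^2W(W-Q)=\omega(v)\sin^2u$ and $v^2W(W-P)=\omega(u)\sin^2v$, the formula
for $R_1$ follows.

\emph{The term $R_2$.} The relations give
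\begin{align*}
|\mathbf h|^2&=(P-Q)^2+\varrho W^2=\sinc^2u+\sinc^2v-2PQ,\\
\la\mathbf g,\mathbf h\ra
&=(K-\tfrac\varrho2W)(Q-P)+W\bigl[p(u^2P-v^2Q)-(u^2Q-v^2P)\bigr]\\
&=\Delta\bigl[KL+qW(P+Q)-(p+2)WT\bigr],\\
|\mathbf g|^2&=1+\tfrac14\Delta^2W^2+p^2(P-Q)(u^2P-v^2Q)
=1+\Delta^2\bigl[\tfrac14W^2-2qL(P+Q-T)\bigr].
\end{align*}
Hence
\begin{align*}
R_2={}&q^2(1-\sinc^2u-\sinc^2v)+2q\bigl[qPQ+(p+2)WT+L(P+Q)\bigr]\\
&-\bigl[2q^2W(P+Q)+2qL(K+T)+\tfrac14W^2\bigr].
\end{align*}
On $v=0$ the third component of $\mathbf f$ vanishes, and the first two are the
real and imaginary parts of $(1+ipu-qu^2)e^{-iu}$. So
$|\mathbf f|^2=1+q^2u^4$ and $R_2(u,0)=0$. By symmetry $R_2(0,v)=0$. Therefore
$R_2=R_2^\sharp$. The operation $\sharp$ annihilates $1-\sinc^2u-\sinc^2v$, which
gives the stated formula. \qed

\end{document}
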